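Claude

*Autonomous unpublished manuscript*

Functional Analysis

# Random subdictionaries under limited independence

**Abstract**

A random subdictionary of an incoherent tight dictionary in dimension $m$ is known to be well conditioned up to nearly $m$ columns, provided that the columns are selected independently. This Note examines what remains when the selectors are only $k$-wise independent, with $k$ fixed. For even $k$, good conditioning persists at expected cardinality $o(m^{k/(k+2)})$ in all tight dictionaries whose coherence tends to zero. This cannot be improved. We construct unions of orthonormal bases, of polynomial size and polynomially small coherence, in which a $k$-wise independent selection of expected cardinality $O(m^{k/(k+2)})$ is linearly dependent with probability one. For $k=3,5,7,11$, the threshold is the same as for $k-1$.

**Résumé**

**Sous-dictionnaires aléatoires et indépendance limitée.** On considère des dictionnaires ajustés en dimension $m$, de cohérence tendant vers zéro, et des sélecteurs indépendants $k$ à $k$. Pour $k$ pair fixé, le seuil de bon conditionnement est, dans le pire cas, d'ordre $m^{k/(k+2)}$. Pour $k=3,5,7,11$, il est le même que pour $k-1$.

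## 1. Introduction

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, $\|\cdot\|_{1\to2}$ for the largest Euclidean norm of a column, and $\|\cdot\|_{\max}$ for the largest modulus of an entry. *Selectors* are 0–1 random variables $\delta_1,\dots,\delta_n$ with the same mean $\delta$. They are *$k$-wise independent* if any $k$ of them are independent. Put $R=\operatorname{diag}(\delta_j)$, $T=\{j:\delta_j=1\}$ and $s=\delta n$. Positive constants $C_k,c_k$ depend only on $k$.

A *dictionary* $\Phi$ is an $m\times n$ matrix with unit columns, and $\Phi_T$ consists of the columns listed in $T$. With $H=\Phi^*\Phi-I$, the *coherence* is $\mu=\|H\|_{\max}$, and $\|RHR\|=\|\Phi_T^*\Phi_T-I\|$. The dictionary is *tight* if $\Phi\Phi^*=(n/m)I$, as happens for a union of orthonormal bases.

For independent selectors and $\delta\|\Phi\|^2\le1$, Tropp [17, Cor. 5.2] obtained
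$$\mathbb E\|RHR\|\le C\Big[\mu\log n+\sqrt{\delta\|\Phi\|^2\log n}\Big].\tag{1}$$
Thus a tight dictionary with $\mu\le c/\log n$ tolerates $s=cm/\log n$ random columns, although arbitrary sets of order $\sqrt m$ columns may be dependent. Our main result limits how far the independence hypothesis can be weakened.

**Theorem 1.1** *(Dependent subdictionaries). Fix $k\ge2$. Set $\alpha=(k-1)/(k+1)$ if $k\in\{3,5,7,11\}$, and $\alpha=k/(k+2)$ otherwise. For every sufficiently large $m$, there is a union $\Phi$ of orthonormal bases of $\mathbb R^m$, with*
$$n\le m^4\qquad\text{and}\qquad\mu\le C_k\,m^{-1/(2k+4)},$$
*that has the following property. Whenever $\delta\le1$ and $\delta n\ge C_km^\alpha$, there are $k$-wise independent selectors of mean $\delta$ for which the columns of $\Phi_T$ are linearly dependent with probability one.*

These dictionaries satisfy $\mu\log n\to0$, so (1) allows them $cm/\log m$ independently selected columns. With the selectors of the theorem, no vector with support $T$ is the sparsest representation of its image, or the unique representation of least $\ell_1$ norm.

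The matching estimate is a limited-independence version of [17, Thm. 1.1].

**Theorem 1.2** *(Norm bound). Let $k\ge2$ be even, let the selectors be $k$-wise independent, and let $H$ be any $n\times n$ Hermitian matrix with zero diagonal. Put $\sigma=\sqrt\delta\,\|H\|_{1\to2}+\delta\|H\|$. For positive $\lambda\ge k^{5/2}\|H\|_{\max}$,*
$$\mathbb P\{\|RHR\|\ge\lambda\}\le s\,(3k^2\sigma/\lambda)^k.$$

**Corollary 1.3** *(Threshold). Fix $k\ge2$ and put $\ell=\lfloor k/2\rfloor$. For any sequence of tight dictionaries with $\mu\to0$, and $k$-wise independent selectors with $s=o(m^{\ell/(\ell+1)})$, we have $\|RHR\|\to0$ in probability. If $k$ is even or $k\in\{3,5,7,11\}$, then $o$ cannot be replaced by $O$.*

The worst-case thresholds for $k=2,\dots,8$ are therefore
$$m^{1/2},\ m^{1/2},\ m^{2/3},\ m^{2/3},\ m^{3/4},\ m^{3/4},\ m^{4/5}.$$
Corollary 5.2 shows that the tail in Theorem 1.2 is also attained, up to a factor depending on $k$.

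Tail versions of (1) appear in [6], and estimates under other kinds of dependence appear in [1,14]. The question of how much randomness is needed to pass $\sqrt m$ is raised in [9], where part of the support is deterministic. Trace moments are applied to subdictionaries in [8]. They suggest the exponent $k/(k+2)$, but $\mathbb E\operatorname{tr}(RHR)^k$ contains the term $\delta^2\sum|h_{ij}|^k$, which $s\sigma^k$ does not control. We use self-avoiding walks instead. Extremal $k$-wise independent distributions for graphs and Boolean functions are studied in [3,4]. We know of no earlier sharp threshold for subdictionaries with $k\ge4$.

## 2. Preliminaries

The selectors are $k$-wise independent with mean $\delta$ exactly when $\mathbb P\{U\subset T\}=\delta^{|U|}$ for all $|U|\le k$. We then call $T$ a *$k$-wise independent set of density $\delta$*. Such sets can be glued. If random sets in disjoint blocks each have this property, and any $k$ of these sets are independent, then their union has it too.

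The first result hides a given random set inside a $k$-wise independent one. A related correction of low-order marginals is used in [2].

**Proposition 2.1** *(Planting). Let $N\ge2$ and $\delta=1/N$. Suppose that a random subset $S$ of $\{1,\dots,N\}$ satisfies $\mathbb P\{U\subset S\}\le K\delta^{|U|}$ for all $|U|\le k$, where $K\ge1$. Put $\pi=1/(11K)$. There is a probability law $Q$ such that $\pi\operatorname{law}(S)+(1-\pi)Q$ is the law of a $k$-wise independent set of density $\delta$.*

**Proof.** Write $p(U)=\mathbb P\{U\subset S\}$, and define a signed measure on subsets by
$$\rho(A)=\sum_{U\supset A,\ |U|\le k}(-1)^{|U\setminus A|}p(U).$$
Inclusion–exclusion gives $\sum_{A\supset V}\rho(A)=p(V)$ for $|V|\le k$. In particular, $\rho$ has total mass one. Moreover,
$$|\rho(A)|\le K\delta^{|A|}(1+\delta)^N\le \mathrm eK\delta^{|A|}.$$
The law $P$ of independent selectors satisfies $P(A)\ge\delta^{|A|}(1-\delta)^N\ge\delta^{|A|}/4$. Since $4\mathrm e<11$, the measure $Q=(P-\pi\rho)/(1-\pi)$ is a probability law. The mixture equals $P+\pi(\operatorname{law}(S)-\rho)$, so its inclusion probabilities up to order $k$ are those of $P$. □

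Next, we remove the empty outcome by the usual method of matching binomial moments; compare [4].

**Proposition 2.2** *(Nonempty samples). Let $0<\delta<1$ and $N\delta\ge k+1$. There is a random integer $J\in\{1,\dots,N\}$ such that a uniformly random $J$-element subset of $\{1,\dots,N\}$ is $k$-wise independent of density $\delta$.*

**Proof.** Let $b_j=\binom Nj\delta^j(1-\delta)^{N-j}$, and set
$$\mathbb P\{J=j\}=b_j-(-1)^j\binom{k+1}{j}b_0.$$
This vanishes at $j=0$. It is nonnegative because $b_j/b_0\ge\binom Nj\delta^j\ge\binom{k+1}j$. A finite difference of order $k+1$ annihilates polynomials of degree at most $k$. Hence the total mass is one, and $\mathbb E\binom Ji=\binom Ni\delta^i$ for $i\le k$. □

The last result is deterministic. For an $n\times n$ matrix $M=(m_{ij})$, let $W_\ell(M)$ be the matrix whose $(i,j)$ entry is the sum of $\prod_{a=1}^\ell m_{j_aj_{a-1}}$ over sequences of *distinct* indices $j=j_0,j_1,\dots,j_\ell=i$. Matrices of this kind were used in [12]. The proof below factors a graph sum through tensor products, as in [13].

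**Proposition 2.3** *(Self-avoiding walks). For every $\ell\ge1$,*
$$\|W_\ell(M)-M^\ell\|\le\prod_{a=1}^\ell\big(\|M\|+a\|M\|_{1\to2}\big)-\|M\|^\ell.$$

**Proof.** The indicator that $j_0,\dots,j_\ell$ are distinct is $\det[\mathbf 1_{j_a=j_b}]_{a,b}$. Expanding the determinant gives $W_\ell(M)=\sum_\tau\operatorname{sgn}(\tau)M_\tau$. Here $\tau$ permutes $\{0,\dots,\ell\}$, and $M_\tau$ is the sum over walks for which $a\mapsto j_a$ is constant on each cycle of $\tau$. The identity contributes $M^\ell$. If $\tau$ has $c$ cycles, we claim that
$$\|M_\tau\|\le\|M\|^{c-1}\|M\|_{1\to2}^{\ell+1-c}.\tag{2}$$

Let $V$ be the isometry $e_j\mapsto e_j\otimes e_j$. Use one tensor factor for the current position of the walk, and one auxiliary factor for each nontrivial cycle. Go through the times $0,\dots,\ell$, applying $M$ to the position factor between consecutive times. At the first time in a nontrivial cycle, create its factor with $V$. At intermediate times in that cycle, apply $VV^*$ to the position and that factor. At its last time, remove the factor with $V^*$. The resulting product is $M_\tau$, and all the inserted maps are contractions.

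There are $\ell+1-c$ times that are not last in their cycles. After each of them, the current vector has the form $\sum_je_j\otimes e_j\otimes y_j$. The next application of $M$ gives a vector of squared norm
$$\sum_j\|Me_j\|_2^2\|y_j\|_2^2\le\|M\|_{1\to2}^2\sum_j\|y_j\|_2^2.$$
This proves (2). To finish, use the cycle-counting identity $\sum_\tau x^{c(\tau)-1}y^{\ell+1-c(\tau)}=\prod_{a=1}^\ell(x+ay)$. □

## 3. Spectral norms under limited independence

In the next two lemmas, the hypotheses of Theorem 1.2 are in force and $k=2\ell$.

**Lemma 3.1.** *If $\eta>0$ and $\eta^2\ge k\|H\|_{\max}^2$, then $\mathbb P\{\|RHR\|_{1\to2}>\eta\}\le s\,(2\sigma^2/\eta^2)^\ell$.*

**Proof.** For each $i$, set
$$F_i=\delta_i\sum_{j_1,\dots,j_\ell\ \text{distinct}}\ \prod_{a=1}^\ell\delta_{j_a}|h_{j_ai}|^2.$$
If column $i$ of $RHR$ has norm greater than $\eta$, then summing one index at a time gives
$$F_i\ge\big(\eta^2-(\ell-1)\|H\|_{\max}^2\big)^\ell\ge(\eta^2/2)^\ell.$$
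Since $h_{ii}=0$, each nonzero term involves $\ell+1\le k$ different selectors. Thus $\mathbb EF_i\le\delta\sigma^{2\ell}$. Apply Markov's inequality to $\sum_iF_i$. □

**Lemma 3.2.** *We have $\mathbb E\|W_\ell(RHR)\|_{\rm F}^2\le(\ell+1)^{k+2}s\,\sigma^k$.*

**Proof.** Two paths of length $\ell$ with the same endpoints visit at most $k$ indices. The expectation is therefore unchanged if we take the selectors fully independent.

Colour the indices independently and uniformly with colours $0,\dots,\ell$. Let $P_a$ be the coordinate projector for colour $a$, and put $R_a=RP_a$. Then
$$W_\ell(RHR)=(\ell+1)^{\ell+1}\,\mathbb E_{\rm colour}\big[R_\ell HR_{\ell-1}\cdots HR_0\big].$$
By convexity, it suffices to bound the mean squared Frobenius norm of the bracket by $s\sigma^k$ for each fixed colouring.

The matrices $R_a$ are now independent. Put $X_a=R_aH\cdots HR_0$ and $Y_a=\mathbb EX_aX_a^*$, so that $Y_0=\delta P_0$. With $Z=HY_{a-1}H$,
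$$Y_a=P_a\big[\delta^2Z+\delta(1-\delta)\operatorname{diag}Z\big]P_a.$$
We have $\|Z\|\le\|H\|^2\|Y_{a-1}\|$ and $0\le z_{jj}\le\|H\|_{1\to2}^2\|Y_{a-1}\|$. Hence $\|Y_a\|\le\sigma^2\|Y_{a-1}\|$, and $\operatorname{tr}Y_\ell\le n\delta\sigma^{2\ell}$. □

**Proof of Theorem 1.2.** Write $M=RHR$ and $\eta=\lambda/k^2$. Suppose that $\|M\|\ge\lambda$ and $\|M\|_{1\to2}\le\eta$. Since $M$ is Hermitian, $\|M^\ell\|=\|M\|^\ell$. Also,
$$\prod_{a=1}^\ell(1+a/k^2)\le\mathrm e^{1/4}<3/2.$$
Proposition 2.3 therefore gives $\|W_\ell(M)\|\ge\lambda^\ell/2$. By the two lemmas and Markov's inequality,
$$\mathbb P\{\|M\|\ge\lambda\}\le s\,(\sigma/\lambda)^k\big[2^{k/2}k^{2k}+4(\ell+1)^{k+2}\big].$$
The bracket is at most $(2^{k/2}+2^k)k^{2k}\le(3k^2)^k$. □

**Proof of Corollary 1.3.** For a tight dictionary, $\|H\|_{1\to2}\le\sqrt{n/m}$ and $\|H\|\le n/m$. Thus $\sigma\le2\sqrt{s/m}$ when $s\le m$. Fix $\lambda>0$. Once $\mu$ is small enough, Theorem 1.2 with $2\ell$ in place of $k$ gives
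$$\mathbb P\{\|RHR\|\ge\lambda\}\le C_k\lambda^{-2\ell}\,s^{\ell+1}/m^\ell\to0.$$
The second assertion follows from Theorem 1.1, which is proved in Section 5. □

## 4. Dictionaries built on graphs

Any $d+1$ vectors in $\mathbb R^d$ are dependent, but planting such sets in a direct sum of $d$-dimensional blocks leads only to the exponent $k/(k+1)$. To reach $k/(k+2)$ in this way, we need dependent sets of size $O(\sqrt d)$ that are spread evenly over the $k$-tuples of columns. We obtain them from codes on graphs.

Let $q$ be a power of two and $\mathbb F=\mathbb F_q$. A *polynomial graph of dimension $\ell$* is a bipartite graph whose sides are copies of $\mathbb F^\ell$, and in which the neighbours of each vertex $v$ are the points
$$(t,\gamma_{v,1}(t),\dots,\gamma_{v,\ell-1}(t)),\qquad t\in\mathbb F,$$
for some polynomials $\gamma_{v,i}$ of degree at most three. Coordinates are numbered from zero. We write $e(v,t)$ for the edge from $v$ to this neighbour. There are $2q^\ell$ vertices and $q^{\ell+1}$ edges. Dimension one gives the complete bipartite graph.

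The following graphs are known [10,18]. We verify the properties that we need.

**Lemma 4.1.** *For $\ell\in\{1,2,3,5\}$, there is a polynomial graph of dimension $\ell$ with no cycle of length at most $2\ell+1$.*

**Proof.** For $\ell\le3$, join $x$ to $y$ when $x_i+y_i=x_0y_0^i$ for $1\le i<\ell$. Two neighbours of $y$ differ by a nonzero multiple of $(1,y_0,\dots,y_0^{\ell-1})$. In a cycle of length $2j\le2\ell\le6$, any two of the $j$ vertices on the $y$ side have a common neighbour, so their zeroth coordinates differ. Summing the differences around the cycle contradicts the independence of Vandermonde vectors.

For $\ell=5$, we use the Chevalley group $G_2(q)$; see [15, Ch. 3] for the facts below. Let $X_r=\{x_r(t):t\in\mathbb F\}$ be the root subgroups, and let $a,b$ be the simple roots. The six positive root subgroups generate a group $G$. Its elements factor uniquely over these subgroups, in any fixed order. Take the cosets $uX_a$ and $uX_b$ in $G$ as vertices, and join intersecting cosets.

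Each coset of $X_a$ has a unique representative $x_b(t)\prod_rx_r(z_r)$, where $r$ runs over the four nonsimple positive roots. Give it the coordinates $(t,(z_r))$, and treat the other side symmetrically. If $u$ is the chosen representative of $uX_b$, then the neighbour $ux_b(t)X_a$ has zeroth coordinate $t$. By the commutator formula, its coordinate $z_r$ is a polynomial in $t$ whose degree is at most the coefficient of $b$ in $r$. The same holds with $a$ and $b$ exchanged, and these coefficients are at most three. So the graph is polynomial.

A cycle of length $2j\le10$ would equate two products of $j$ nonidentity factors that alternate between $X_a$ and $X_b$, one product beginning in each subgroup. Let $B$ be the opposite Borel subgroup, and let $w_a,w_b$ be the simple reflections. We have $X_a\setminus\{1\}\subset Bw_aB$, and likewise for $b$. Bruhat cells multiply along reduced words. The two products thus lie in the cells of $w_aw_b\cdots$ and $w_bw_a\cdots$, each word having $j<6$ letters. These are distinct elements of the Weyl group, so the cells are disjoint. □

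We now place a small frame on the edges at each vertex, following the layout of Steiner frames [7]. Let $\operatorname{Tr}:\mathbb F\to\mathbb F_2$ be the trace, and consider the binary linear codes of dual BCH type
$$\mathcal C=\{t\mapsto\operatorname{Tr}f(t):\ f\in\mathbb F[t],\ \deg f\le3k\},\qquad\mathcal C_0=\{c\in\mathcal C:\ c(0)=0\}.$$
For a polynomial graph $\Gamma$, the dictionary $\Phi(\Gamma)$ has one row for each edge. It has a column $\varphi_{v,c}$ for each vertex $v$ and each $c\in\mathcal C_0$. This column equals $q^{-1/2}(-1)^{c(t)}$ at $e(v,t)$ and vanishes on edges not containing $v$.

**Proposition 4.2** *(The dictionary). The columns of $\Phi(\Gamma)$ form $2|\mathcal C_0|/q\le2q^{(3k-1)/2}$ orthonormal bases. The coherence is at most $3k/\sqrt q$.*

**Proof.** Each coset in $\mathcal C_0$ of the subcode $\{t\mapsto\operatorname{Tr}(at):a\in\mathbb F\}$ gives an orthonormal basis on the edges at a vertex. The vertices of either side partition the edges, so each choice of a side and a coset gives a basis of the whole space.

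Since $\operatorname{Tr}(z^2)=\operatorname{Tr}z$, every word in $\mathcal C_0$ can be written using only monomials of odd degree at most $3k$. Hence $|\mathcal C_0|\le q^{(3k+1)/2}$.

For $f$ of odd degree, Weil's bound [11, Thm. 5.38] states that
$$\Big|\sum_t(-1)^{\operatorname{Tr}f(t)}\Big|\le(\deg f-1)\sqrt q.$$
This bounds the inner product of distinct columns at one vertex. Columns at different vertices share at most one edge, so their inner product has modulus at most $1/q$. □

Let $\mathcal G$ be the Tanner code [16] of all functions $g$ from the edges to $\mathbb F_2$ such that $g_v(t)=g(e(v,t))$ belongs to $\mathcal C$ for every $v$. The *label* of $g$ at $v$ is $c_v=g_v+g_v(0)\in\mathcal C_0$. The vector $(-1)^{g_v(0)}\varphi_{v,c_v}$ is the restriction of $q^{-1/2}(-1)^g$ to the edges at $v$. Consequently,
$$\sum_{v\ \text{left}}(-1)^{g_v(0)}\varphi_{v,c_v}=\sum_{v\ \text{right}}(-1)^{g_v(0)}\varphi_{v,c_v}.\tag{3}$$
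Every $g\in\mathcal G$ thus gives a dependent set with one column at each vertex. The next result shows that a few labels reveal little of this relation. Its first part uses the mechanism of Blom's key distribution scheme [5].

**Proposition 4.3** *(Random labels). Draw $g$ uniformly from $\mathcal G$, and let $U$ be a set of at most $k$ vertices.*

(a) *If $\Gamma$ has dimension one, each value of $(c_v)_{v\in U}$ has probability at most $2^{k^2}|\mathcal C_0|^{-|U|}$.*

(b) *If $U$ induces a forest, the labels $(c_v)_{v\in U}$ are independent and uniform on $\mathcal C_0$.*

**Proof.** The labels depend linearly on $g$, so they are uniform on a subspace of $\mathcal C_0^U$. We bound its codimension.

(a) Here $\mathcal G$ consists of the $q\times q$ arrays whose rows and columns lie in $\mathcal C$. Split $U$ into rows $U_1$ and columns $U_2$. Take $v\in U_1$ and a word $c\in\mathcal C$ that vanishes on $U_2$. By interpolation, some $c'\in\mathcal C$ equals one at $v$ and zero on $U_1\setminus\{v\}$. The array $g(x,y)=c'(x)c(y)$ lies in $\mathcal G$. It has $g_v=c$, and $g_u=0$ at every other $u\in U$.

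The same argument applies to columns. Hence the image of $g\mapsto(g_v)_{v\in U}$ contains every tuple that vanishes at the crossings. Its codimension in $\mathcal C^U$ is at most $2|U_1||U_2|\le k^2$. Passing to labels is a surjective linear map and cannot increase the codimension.

(b) Order $U$ so that each vertex has at most one earlier neighbour. Given $v\in U$ and $c\in\mathcal C_0$, we construct $g\in\mathcal G$ with label $c$ at $v$ and with $g_u=0$ at all earlier vertices. Surjectivity then follows by triangularity.

Write $c=\operatorname{Tr}f$ with $\deg f\le3k$. If $v$ has an earlier neighbour $w$, subtract a constant from $f$ so that $f(w_0)=0$. For every other earlier vertex $u$, define a function $P_u$ on the side of $v$ as follows.

- If $u$ is on that side, choose $i$ with $u_i\ne v_i$ and put $P_u(x)=(x_i-u_i)/(v_i-u_i)$. This vanishes at $u$.
- If $u$ is on the other side, it is not adjacent to $v$, so $v_i\ne\gamma_{u,i}(v_0)$ for some $i$. Put $P_u(x)=(x_i-\gamma_{u,i}(x_0))/(v_i-\gamma_{u,i}(v_0))$. This vanishes at every neighbour of $u$.

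Let $P$ be the product of these functions, so that $P(v)=1$. For an edge $xy$ with $x$ on the side of $v$, set
$$g(xy)=\operatorname{Tr}\big(P(x)f(y_0)\big).$$
For fixed $x$, this is a word of $\mathcal C$ in the parameter $y_0$. For fixed $y$, each $P_u(x)$ has degree at most three in the parameter $x_0$, so we again get a word of $\mathcal C$. Thus $g\in\mathcal G$. Its label at $v$ is $c$, and the choices of $f$ and $P$ make it vanish on all edges at earlier vertices. □

## 5. Dependent subdictionaries

We first plant the relation (3), or part of it, in a single block. Let $\Psi$ be the dictionary of the complete bipartite graph. It has $q^2$ rows and $N=2q|\mathcal C_0|$ columns.

For $1\le r\le q$, choose $r$ vertices uniformly on each side, and choose $g$ uniformly in $\mathcal G$, all independently. Let $S_r$ consist of the columns $\varphi_{v,c_v}$ at the chosen vertices. By (3), the set $S_q$ is always linearly dependent.

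**Lemma 5.1.** *Put $\pi_r=\big(11\cdot2^{k^2}(2r)^k\big)^{-1}$. There is a law $Q_r$ such that $\pi_r\operatorname{law}(S_r)+(1-\pi_r)Q_r$ is the law of a $k$-wise independent set of density $\delta=1/N$.*

**Proof.** A set $U$ of at most $k$ columns can lie in $S_r$ only if its columns belong to different vertices. In that case, Proposition 4.3(a) gives
$$\mathbb P\{U\subset S_r\}\le2^{k^2}\Big(\frac r{q|\mathcal C_0|}\Big)^{|U|}\le2^{k^2}(2r)^k\delta^{|U|}.$$
Apply Proposition 2.1. □

**Proof of Theorem 1.1.** For each large power of two $q$, we construct an example in a dimension $m_0(q)$. We then pass to arbitrary $m$ and $\delta$.

*The exponent $k/(k+2)$.* Take the direct sum of $b=(k+1)/\pi_q$ copies of $\Psi$. Proposition 2.2 supplies a $k$-wise independent set of blocks that has density $\pi_q$ and is never empty. Call these blocks marked. Conditionally on the marks, sample the blocks independently, using the law of $S_q$ in marked blocks and $Q_q$ in the others.

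The samples in any $k$ blocks are independent, and each has the law in Lemma 5.1. Their union $T$ is therefore $k$-wise independent of density $1/N$. Some block is marked, so the columns in $T$ are always dependent. We have
$$s=b=C_kq^k,\qquad m_0=bq^2=C_kq^{k+2}.$$
Thus $s\le C_km_0^{k/(k+2)}$. By Proposition 4.2, the coherence is at most $C_km_0^{-1/(2k+4)}$.

*The exponent $(k-1)/(k+1)$.* Let $k=2\ell+1$ with $\ell\in\{1,2,3,5\}$. Use $\Phi(\Gamma)$ for the graph in Lemma 4.1, and draw $g$ uniformly from $\mathcal G$. Any $k$ vertices induce a forest, so the labels are uniform and $k$-wise independent by Proposition 4.3(b).

Put $\delta=(k+1)/|\mathcal C_0|$, which is less than one for large $q$. Independently at each vertex $v$, draw an integer $J_v\ge1$ from Proposition 2.2 for a ground set of size $|\mathcal C_0|$. Select $\varphi_{v,c_v}$, together with $J_v-1$ other columns at $v$ chosen uniformly.

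Since $c_v$ is uniform, the sample at $v$ is a uniformly random set of size $J_v$. The samples at any $k$ vertices are independent. Their union is therefore $k$-wise independent of density $\delta$, and it contains all the columns in (3). Here
$$m_0=q^{\ell+1},\qquad s=2(k+1)q^\ell=2(k+1)\,m_0^{(k-1)/(k+1)},$$
and the coherence is at most $3k\,m_0^{-1/(k+1)}$.

*Arbitrary dimension and density.* In both cases, Proposition 4.2 shows that the dictionary is a union of $L\le m_0^3$ orthonormal bases. Given a large $m$, take the largest $q$ with $m_0(q)\le m/2$. Then $m\le C_km_0$.

Choose $L$ orthonormal bases of $\mathbb R^{m-m_0}$ whose union has coherence $O(\sqrt{(\log m)/m})$. Independent Haar bases have this property with positive probability, by a union bound and the estimate $\mathbb P\{|\langle x,y\rangle|>t\}\le2\mathrm e^{-dt^2/2}$ for independent uniform unit vectors in $\mathbb R^d$.

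The direct sum of the two dictionaries is a union of $L$ orthonormal bases of $\mathbb R^m$. It has $n=Lm\le m^4$ columns and the required coherence. Give the new columns independent selectors of the same mean. The expected cardinality grows by the factor $m/m_0\le C_k$.

Finally, any larger density is obtained by taking the union of $T$ with an independent Bernoulli set. This preserves both $k$-wise independence and linear dependence. □

Smaller planted sets give the lower bound for the tail.

**Corollary 5.2.** *Let $k\ge2$, let $\Phi$ be the direct sum of any number $b\ge1$ of copies of $\Psi$, and put $\delta=1/N$. Define $\sigma$ as in Theorem 1.2, with $H=\Phi^*\Phi-I$. For each $\lambda\in\{1/q,2/q,\dots,1\}$, there are $k$-wise independent selectors of mean $\delta$ such that*
$$\mathbb P\{\|RHR\|\ge\lambda\}\ge c_k\min\{1,\ s\,(\sigma/\lambda)^k\}.$$

**Proof.** Put $r=\lambda q$, and sample the blocks independently from the law in Lemma 5.1. After changes of sign, the restriction of $H$ to $S_r$ is $q^{-1}$ times the adjacency matrix of the complete bipartite graph on $r+r$ vertices. Its norm is $\lambda$. The probability in question is therefore at least
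$$1-(1-\pi_r)^b\ge\tfrac12\min\{1,b\pi_r\}.$$
Since $s=b$ and $\sigma\le2\sqrt{s/m}=2/q$, we have $b\pi_r\ge c_ks(\sigma/\lambda)^k$. □

Two questions are left open. For odd $k\notin\{3,5,7,11\}$, our results place the threshold exponent between $(k-1)/(k+1)$ and $k/(k+2)$. Extending Lemma 4.1 would give the lower value, but it would also settle further cases of the Erdős girth conjecture. Second, our examples have polynomial redundancy $n/m$ and coherence above $m^{-1/2}$. For $k\ge4$, we do not know whether bounded redundancy, or coherence of order $m^{-1/2}$, raises the threshold.
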